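# The minimax rate for a constant diffusion coefficient under randomly timed, path-dependent outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a constant diffusion coefficient can be estimated from high frequency data with replacement outliers. A one-dimensional ergodic diffusion with a smooth parametric drift is sampled $n$ times with step $h_n$, where $nh_n\to\infty$ and $nh_n^2\to0$. Each observation is replaced, independently and with probability $\varepsilon$, by a value that may depend on the path. For $\varepsilon\le\bar\varepsilon<1/2$, we show that the local minimax rate is $n^{-1/2}+\varepsilon^{1/2}n^{-1/4}$, and that the drift parameter can still be estimated with its efficient clean-data variance. The lower bound comes from outliers that make the sample resemble a clean sample with a larger diffusion coefficient. For fixed $\varepsilon>0$, it holds up to a factor $(\log n)^{3/4}$ for outliers that use no future information. We also show that the $\gamma$-divergence estimator is inconsistent when a fixed proportion of the records repeat the previous record.

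## 1 Introduction

This paper asks how well a diffusion process can be estimated when a proportion of its high frequency observations are outliers. Without outliers, the quasi-likelihood of Kessler (1997) estimates the drift parameter with error of order $(nh_n)^{-1/2}$ and the diffusion parameter with error of order $n^{-1/2}$. Robust versions based on the density power divergence were studied by Lee and Song (2013), Song (2017) and, in several dimensions, Barick (2026). Recently, Nakagawa and Shimizu (2026) proposed a version based on the $\gamma$-divergence. The limit theorems in these papers concern uncontaminated data. Eguchi and Masuda (2025) do allow contamination. On a fixed time interval, they retain the rate $n^{-1/2}$ in the presence of jumps and adapted spikes whose number stays finite.

Nakagawa and Shimizu (2026) also consider, by simulation, a fixed proportion $\varepsilon$ of outliers. One of their models is the replacement outlier (RO) model (see Martin and Yohai, 1986), whose definition lets the replacing values depend on the process. We study this model when the outlier times are independent of each other and of the process. Chen et al. (2021) used the same mechanism for filtering with known dynamics. We know of no earlier optimal rate for the parameters of a diffusion under it.

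Our aim is to find that rate. For a constant diffusion coefficient, a smooth parametric drift and $\varepsilon\le\bar\varepsilon<1/2$, under the sampling conditions of Nakagawa and Shimizu (2026), it is
$$
r_n=n^{-1/2}+\varepsilon^{1/2}n^{-1/4}.
$$
Thus the rate $n^{-1/2}$ can be retained if and only if $\varepsilon=O(n^{-1/2})$. On the other hand, consistency is possible for fixed $\varepsilon$. This differs from the scale of an independent Gaussian sample, where an error of order $\varepsilon$ is unavoidable (Chen, Gao and Ren, 2018).

The upper bound uses increments over $k$ steps, as in the sparse sampling discussed by Zhang, Mykland and Aït-Sahalia (2005). After a median filter, their bias is of order $\varepsilon/\sqrt k$ and their stochastic error is of order $\sqrt{k/n}$. Our main result is that no estimator improves on this balance. The exponent $1/4$ also occurs for independent Gaussian measurement errors of fixed size (Gloter and Jacod, 2001). That lower bound does not apply here, because most of our observations are exact.

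For the lower bound, we run a jump process on the sample which changes one observation at a time and approximately follows the clean laws as the diffusion coefficient grows. Its moves are modelled on exclusion and deposition processes, which move an interface while preserving the law of its increments (Spitzer, 1970; Balázs, 2003). They are steered by a discrete version of the pursuit strategy of Lifshits and Setterqvist (2015).

Section 2 describes the outlier model and our estimator. Section 3 states the lower and upper bounds, and Section 4 examines the $\gamma$-divergence estimator. All proofs are in the appendices.

## 2 Estimation under replacement outliers

### 2.1 Replacement outliers

Consider the stochastic differential equation (SDE)
$$
dX_t=b(X_t,\mu)\,dt+\sigma\,dw_t,\qquad X_0=x_0,
$$
where $w$ is a Wiener process independent of $x_0$. The parameter $\theta=(\mu,\sigma)$ lies in $\Theta=\Theta_\mu\times\Theta_\sigma$. Here $\Theta_\mu\subset\mathbb R^q$ is compact and convex, and $\Theta_\sigma\subset(0,\infty)$ is a compact interval. Write $h=h_n$, $t_i=ih$ and $X^n=(X_{t_0},\dots,X_{t_n})$, and let $P^n_\theta$ be the law of $X^n$.

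**Definition 2.1.** A *contamination at level $\varepsilon$* is a vector $Y=(Y_0,\dots,Y_n)$ of the form
$$
Y_i=(1-R_i)X_{t_i}+R_iZ_i .
$$
The $R_i$ are independent Bernoulli($\varepsilon$) variables, independent of $X$. The $Z_i$ are arbitrary functions of $X$, $R$ and auxiliary randomness independent of $(X,R)$. The contamination is *adapted* if each $Z_i$ depends on $(X,R)$ only through $(X_{t_j},R_j)_{j\le i}$.

Only $Y$ is observed. The level $\varepsilon=\varepsilon_n$ may depend on $n$. Clean data are included, by taking $Z_i=X_{t_i}$.

### 2.2 Estimation for SDE using nested medians

For a vector $y$, let $M_{i,l}(y)$ be the lower median of $y_i,\dots,y_{i+2^l-1}$. Put $F_{i,0}(y)=y_i$. For $l\ge1$, let $F_{i,l}(y)$ be the point of
$$
\bigl[M_{i,l}(y)-2^l\sqrt h,\ M_{i,l}(y)+2^l\sqrt h\bigr]
$$
nearest to $F_{i,l-1}(y)$. With $J_*=\lfloor\log_2\sqrt n\rfloor$ and $n'=n-2^{J_*}$, we reconstruct the path by $\tilde X_i=F_{i,J_*}(Y)$ for $0\le i<n'$.

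Let $k=2^J$ be the smallest power of two with $k\ge\max(k_0,\varepsilon\sqrt n)$, where $k_0$ is a large constant. Put $B=\lfloor n'/(2k)\rfloor$ and
$$
\Psi_j(y)=\exp\left\{-\frac{\bigl(F_{(2j+1)k,J}(y)-F_{2jk,J}(y)\bigr)^2}{2kh}\right\},\qquad
m_n(x,\theta)=E_\theta[\Psi_0(X^n)\mid X_0=x].
$$
We define
$$
G_n(\theta)=\frac1B\sum_{j=0}^{B-1}\bigl\{\Psi_j(Y)-m_n(\tilde X_{2jk},\theta)\bigr\},\qquad
Q_n(\theta)=\frac1{n'}\sum_{i=0}^{n'-1}\bigl\{b(\tilde X_i,\mu)^2+\sigma^2\partial_xb(\tilde X_i,\mu)\bigr\}.
$$
The function $Q_n$ is a contrast of the type used by Lánská (1979), and it involves no increments. Our estimator $\hat\theta_n=(\hat\mu_n,\hat\sigma_n)$ is any measurable minimizer of $|G_n|$ over the compact set
$$
\mathcal M_n=\Bigl\{(\mu,\sigma)\in\Theta:\ Q_n(\mu,\sigma)=\min_{\mu'}Q_n(\mu',\sigma)\Bigr\}.
$$

## 3 Asymptotic properties

Fix an interior point $\theta_0=(\mu_0,\sigma_0)$ of $\Theta$. The letter $C$ denotes constants that do not depend on $n$. We use the following assumptions.

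- **(A1)** The function $b$ is of class $C^4$ in $(x,\mu)$. Its derivatives up to order four have polynomial growth in $x$, uniformly in $\mu$, and $\partial_xb$ is bounded.
- **(A2)** We have $xb(x,\mu)\le C-x^2/C$ for all $x$ and $\mu$. The law of $x_0$ has all moments and does not depend on $\theta$.

These conditions give $\sup_{\theta,t}E_\theta|X_t|^p<\infty$ for all $p>0$. Under $\theta_0$, the invariant law $\nu_0$ has density proportional to $\exp\{2\sigma_0^{-2}\int_0^xb(y,\mu_0)\,dy\}$.

- **(A3)** If $b(\cdot,\mu)=b(\cdot,\mu_0)$, then $\mu=\mu_0$. The matrix $S=\int\partial_\mu b(x,\mu_0)\,\partial_\mu b(x,\mu_0)^\top\nu_0(dx)$ is positive definite.

The Ornstein–Uhlenbeck drift $b(x,\mu)=-\mu x$ with $\Theta_\mu\subset(0,\infty)$ is an example. The first theorem is the lower bound.

**Theorem 3.1.** *Assume (A1), (A2) and $nh_n^2\to0$. There is a constant $C$, independent of the number $c$ below, with the following properties.*

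*(i) Let $\varepsilon_n\in[0,1)$, $0<c\le1/6$ and $\delta_n=c\,r_n$. Under $\theta_0$ there are contaminations $Y$ at level $\varepsilon_n$ such that, with $\sigma_n=\sigma_0e^{\delta_n}$,*
$$
\limsup_{n\to\infty}\ d_{TV}\bigl(\mathcal L(Y),\,P^n_{(\mu_0,\sigma_n)}\bigr)\le Cc. \tag{1}
$$
*Each outlier depends on $X$ only through its sampled values up to the next index $j$ with $R_j=0$.*

*(ii) Let $\varepsilon\in(0,1)$ be fixed, $0<c\le\varepsilon/60$ and $\delta_n=c\,n^{-1/4}(\log n)^{-3/4}$. Then (1) holds for some adapted contaminations at level $\varepsilon$.*

*In both cases every estimator $\tilde\sigma_n$, even one that uses $\mu_0$, satisfies*
$$
\liminf_{n\to\infty}\Bigl\{P_{\theta_0}\bigl(|\tilde\sigma_n(Y)-\sigma_0|\ge\tfrac12\sigma_0\delta_n\bigr)+P_{(\mu_0,\sigma_n)}\bigl(|\tilde\sigma_n(X^n)-\sigma_n|\ge\tfrac12\sigma_0\delta_n\bigr)\Bigr\}\ge1-Cc. \tag{2}
$$

The second theorem shows that the bound in (i) is attained, locally uniformly in the parameter.

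**Theorem 3.2.** *Assume (A1)–(A3), $nh_n\to\infty$, $nh_n^2\to0$ and $\varepsilon_n\le\bar\varepsilon<1/2$. Let $k_0$ be sufficiently large, depending only on $b$ and $\Theta$. Then, for every sequence of true values $\theta_n=(\mu_n,\sigma_n)\to\theta_0$ and every sequence of contaminations at level $\varepsilon_n$,*
$$
\hat\sigma_n-\sigma_n=O_p(r_n),\qquad \sqrt{nh_n}\,(\hat\mu_n-\mu_n)\xrightarrow{\mathcal L}N_q(0,\sigma_0^2S^{-1}).
$$

The proofs are given in Appendices A.1 and A.2.

**Remark 1.** The matrix $\sigma_0^2S^{-1}$ is the efficient variance for clean data (Kessler, 1997). Even on clean data, the variance of the $\gamma$-divergence estimator is larger by the factor $(1+\gamma)^3(1+2\gamma)^{-3/2}$ (Nakagawa and Shimizu, 2026, Theorem 3.1).

**Remark 2.** The second law in (1) contains no outliers. Suppose that a confidence interval has coverage $1-\alpha$ for all parameters and all contaminations at level $\varepsilon$. On clean data with parameter $(\mu_0,\sigma_n)$, it then contains both $\sigma_0$ and $\sigma_n$ with probability at least $1-2\alpha-Cc-o(1)$. So a length of order $r_n$ is needed even when no outlier is present.

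**Remark 3.** The proof of Theorem 3.2 uses only an upper bound on $\varepsilon$ in the choice of $k$. In particular, $k\asymp\sqrt n$ gives the rate $n^{-1/4}$ for every fixed $\varepsilon<1/2$. No consistent estimator exists for $\varepsilon\ge1/2$. Indeed, each record can then show one of two independent diffusions with different parameters, chosen by a fair coin.

## 4 Robustness of the $\gamma$-divergence estimator

For $\gamma>0$, the estimator $(\hat\mu_n^{(\gamma)},\hat\sigma_n^{(\gamma)})$ of Nakagawa and Shimizu (2026) minimizes over $\Theta$ the function
$$
Q_{n,\gamma}(\theta)=-\sigma^{-\gamma/(1+\gamma)}\sum_{i=1}^n\exp\left\{-\frac{\gamma\,(Y_i-Y_{i-1}-hb(Y_{i-1},\mu))^2}{2\sigma^2h}\right\}.
$$
Their Section 5.1 describes it as consistent in the presence of outliers. The next theorem shows that this does not extend to the whole RO model. It suffices to carry the last record forward.

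**Theorem 4.1.** *Assume (A1), (A2) and $h_n\to0$. Fix $\gamma>0$ and $\varepsilon\in(0,1)$, and let $Z_0=X_0$ and $Z_i=Y_{i-1}$ for $i\ge1$. Then there is $c>0$ such that $P_{\theta_0}(|\hat\sigma_n^{(\gamma)}-\sigma_0|>c)\to1$.*

The proof is given in Appendix A.3. The outliers in Theorems 3.1 and 4.1 depend on the path. Neither theorem concerns the independent Gaussian outliers used in the simulations of Nakagawa and Shimizu (2026).

## 5 Concluding remarks

For a constant diffusion coefficient and independent outlier times with $\varepsilon\le\bar\varepsilon<1/2$, we showed that the local minimax rate is $n^{-1/2}+\varepsilon^{1/2}n^{-1/4}$ and that the drift can be estimated efficiently. For adapted outliers and fixed $\varepsilon\in(0,1/2)$, our bounds differ by the factor $(\log n)^{3/4}$, and we do not know whether a logarithm is necessary. We have not treated general state-dependent diffusion coefficients or the exact constant in the risk.

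## Appendices

## A.1 Proof of Theorem 3.1

Since $\sigma_n-\sigma_0\ge\sigma_0\delta_n$, no value lies at distance less than $\sigma_0\delta_n/2$ from both $\sigma_0$ and $\sigma_n$. Hence (2) follows from (1).

To prove (1), write $b=b(\cdot,\mu_0)$, $L=\sup|b'|$, $\delta=\delta_n$ and $\sigma(t)=\sigma_0e^t$ for $0\le t\le\delta$. We take $n$ large, so that $nh^2\le1$.

**Reduction to the Euler scheme.** For $x=(x_0,\dots,x_n)$, put
$$
\xi_i=\xi_i(t,x)=\frac{x_i-x_{i-1}-hb(x_{i-1})}{\sigma(t)\sqrt h}.
$$
Let $p_t$ be the density of $(x_1,\dots,x_n)$ given $x_0$ under which the $\xi_i$ are independent $N(0,1)$. By Girsanov's theorem, the Kullback–Leibler divergence of $P^n_{(\mu_0,\sigma(t))}$ from this law is at most
$$
\frac1{2\sigma(t)^2}\sum_{i=1}^n\int_{t_{i-1}}^{t_i}E\{b(X_s)-b(X_{t_{i-1}})\}^2ds\le Cnh^2\to0 .
$$
By Pinsker's inequality, it suffices to find a contamination rule that carries $p_0$ to within total variation distance $Cc$ of $p_\delta$.

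Put $\tilde z_i=(\xi_i-\xi_{i+1})/\sqrt2$. The score $\ell_t=\partial_t\log p_t$ is
$$
\ell_t=\sum_{i=1}^n(\xi_i^2-1)=\sum_{i=1}^{n-1}(\tilde z_i^2-1)+\sum_{i=1}^{n-1}\xi_i\xi_{i+1}+\frac{\xi_1^2+\xi_n^2}2-1. \tag{A.1}
$$
We also record the effect of changing one coordinate. With $\bar x_i=x_{i-1}+hb(x_{i-1})$, let
$$
\eta_i(u)=\frac{\sqrt h}{\sigma(t)}\bigl\{b(\bar x_i+\sigma(t)\sqrt h\,u)-b(\bar x_i)\bigr\},\qquad 
\rho_i=\frac{x_{i+1}-\bar x_i-hb(\bar x_i)}{\sigma(t)\sqrt h}.
$$
Neither depends on $x_i$. The function $\eta_i$ vanishes at $0$ and is $Lh$-Lipschitz, and
$$
\xi_i+\xi_{i+1}+\eta_i(\xi_i)=\rho_i. \tag{A.2}
$$

**Lemma A.1.** *Let $K_{t,i}(x,dy)$ be measurable jump kernels that change only coordinate $i$ and have total mass at most $\varepsilon/\delta$. Suppose that, for all bounded measurable $f$,*
$$
\iint\{f(y)-f(x)\}K_{t,i}(x,dy)\,p_t(x)\,dx=\int f\,s_{t,i}\,p_t\,dx. \tag{A.3}
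$$
*Then running the jump process with kernel $\sum_iK_{t,i}$ during $[0,\delta]$ produces a contamination at level $\varepsilon$ of its initial state. If the initial density is $p_0$, the total variation distance between the final law and $p_\delta$ is at most*
$$
\int_0^\delta\!\!\int\Bigl|\ell_t-\sum_is_{t,i}\Bigr|\,p_t\,dx\,dt .
$$

*Proof.* Give each coordinate an independent Poisson clock of rate $-\delta^{-1}\log(1-\varepsilon)\ge\varepsilon/\delta$, and obtain its jumps by thinning. Let $R_i=1$ if clock $i$ rings during $[0,\delta]$. The $R_i$ are independent Bernoulli($\varepsilon$) variables, independent of the initial state, and coordinates with $R_i=0$ never move.

For $0\le f\le1$, let $u_t(x)$ be the expectation of $f$ at time $\delta$ when the process is at $x$ at time $t$. Then $0\le u_t\le1$. The rates are bounded, so $u_t$ is Lipschitz in $t$ and solves the backward equation. By (A.3),
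$$
\int fp_\delta\,dx-\int u_0p_0\,dx=\int_0^\delta\!\!\int u_t\Bigl(\ell_t-\sum_is_{t,i}\Bigr)p_t\,dx\,dt .
$$
This proves the bound. ∎

Our kernels use an auxiliary uniform variable $U$. We apply Lemma A.1 conditionally on $(x_0,U)$ and then average. From now on $t$ is fixed and omitted from $s_{t,i}$. Expectations and norms refer to $p_t$ together with the laws of $x_0$ and $U$. Let $\mathcal F_i$ be generated by $U,x_0,\dots,x_i$.

**Lemma A.2.** *For every $\tau>0$ there are $\mathcal F_i$-measurable variables $V_i^\tau$ with $|V_i^\tau|\le\tau$ such that, for every odd function $g$ with $g(\xi_1)\in L^2$,*
$$
\Bigl\|\sum_{i=1}^{n-1}V_{i-1}^\tau\{g(\xi_i)-g(\xi_{i+1})\}-\sum_{i=1}^{n-1}\xi_i\,g(\xi_{i+1})\Bigr\|_2\le\Bigl(2\tau+\frac{\pi\sqrt n}{2\tau}\Bigr)\|g(\xi_1)\|_2 .
$$

*Proof.* The density $f_0(v)=\tau^{-1}\cos^2(\pi v/(2\tau))$ on $[-\tau,\tau]$ has Fisher information $\pi^2/\tau^2$. Let $f_s$ be its convolution with $N(0,s)$, and let $q_s$ be the quantile function of $f_s$. The heat equation gives $\partial_sq_s=-f_s'(q_s)/(2f_s(q_s))$ for $s>0$. Convolution does not increase Fisher information, so
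$$
\|q_1-q_0\|_{L^2(0,1)}\le\int_0^1\|\partial_sq_s\|_{L^2(0,1)}\,ds\le\frac\pi{2\tau}.
$$
Set $V_0=q_0(U)$ and $V_i=q_0\circ q_1^{-1}(V_{i-1}+\xi_i)$. By induction each $V_i$ has density $f_0$. Hence $\beta_i=V_{i-1}+\xi_i-V_i$ satisfies $\|\beta_i\|_2\le\pi/(2\tau)$. By summation by parts, the difference in the lemma equals
$$
V_0\,g(\xi_1)-V_{n-1}\,g(\xi_n)-\sum_{i=1}^{n-1}\beta_i\,g(\xi_{i+1}).
$$
The last sum consists of martingale differences, and the claim follows. ∎

**Proof of (i).** If $\varepsilon<n^{-1/2}$, take all kernels equal to zero. Lemma A.1 gives the bound $\delta\sqrt{2n}\le Cc$.

Otherwise put $\tau=(\varepsilon\sqrt n)^{1/2}$. Then
$$
1\le\tau^2\le\sqrt n\le1/h,\qquad\delta\le2c\tau/\sqrt n. \tag{A.4}
$$
The jump rates must be bounded, so we split the identity function into bounded pieces. For $m\ge1$, let $g_m(u)=\operatorname{sign}(u)\min\{1,(|u|-m+1)_+\}$. Then $\sum_mg_m(u)=u$ and $\sum_m2^m\|g_m(\xi_1)\|_2<\infty$. Define
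$$
H_i(u)=\sum_{m\ge1}V_{i-1}^{\tau2^{-m}}g_m(u),\qquad \tilde s_i=\tilde z_i^2-1+H_i(\xi_i)-H_i(\xi_{i+1}),\qquad 1\le i<n.
$$
The function $H_i$ is $\mathcal F_{i-1}$-measurable, bounded by $\tau$ and $\tau$-Lipschitz. By (A.1), (A.4) and Lemma A.2 applied to each $g_m$,
$$
\Bigl\|\ell_t-\sum_i\tilde s_i\Bigr\|_2\le C\Bigl(\tau+\frac{\sqrt n}\tau\Bigr)\le\frac{C\sqrt n}\tau. \tag{A.5}
$$

Let $x_{-i}$ denote $U$ and all coordinates other than $x_i$. When $b=0$, exchanging $\xi_i$ and $\xi_{i+1}$ shows that $E[\tilde s_i\mid x_{-i}]=0$. We now modify $\tilde s_i$ so that this holds for every drift.

Let $z_i$ be the increasing transform of $x_i$ that is standard normal conditionally on $x_{-i}$. By the Markov property it depends only on $x_{i-1},x_i,x_{i+1}$. Put
$$
\xi_i^\pm=\frac{\rho_i}2\pm\frac{z_i}{\sqrt2},\qquad s_i=z_i^2-1+H_i(\xi_i^+)-H_i(\xi_i^-).
$$
By the symmetry of $z_i$,
$$
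E[s_i\mid x_{-i}]=0,\qquad s_i\ge-3\tau. \tag{A.6}
$$

We compare $s_i$ with $\tilde s_i$. By (A.2), the pair $(\xi_i,\rho_i)$ has density $\phi(u)\phi(\rho-u-\eta_i(u))$ given $\mathcal F_{i-1}$, where $\phi$ is the standard normal density. Its Kullback–Leibler divergence from $\phi(u)\phi(\rho-u)$ is at most $(Lh)^2/2$. Under the latter density, $\zeta_i=\sqrt2(\xi_i-\rho_i/2)$ is standard normal given $\rho_i$. The chain rule and the Markov property therefore give
$$
E\,\mathrm{KL}\bigl(\mathcal L(\zeta_i\mid x_{-i})\,\big\|\,N(0,1)\bigr)\le(Lh)^2/2 .
$$
The inequality of Talagrand (1996) states that the increasing coupling of a law $P$ on $\mathbb R$ with $N(0,1)$ has mean squared distance at most $2\,\mathrm{KL}(P\,\|\,N(0,1))$. Hence $\|z_i-\zeta_i\|_2\le Lh$, and by (A.2),
$$
\|z_i-\tilde z_i\|_2+\|\xi_i^+-\xi_i\|_2+\|\xi_i^--\xi_{i+1}\|_2\le Ch .
$$
Both $z_i$ and $\tilde z_i$ are standard normal. Hölder's inequality yields
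$$
\|z_i^2-\tilde z_i^2\|_2\le\|z_i-\tilde z_i\|_2^{1/2}\,\|z_i-\tilde z_i\|_6^{1/2}\,\|z_i+\tilde z_i\|_6\le C\sqrt h .
$$
Thus $\|s_i-\tilde s_i\|_2\le C(\sqrt h+\tau h)\le C/\tau$ by (A.4). The variable $s_i-\tilde s_i$ is $\mathcal F_{i+1}$-measurable and has mean zero given $\mathcal F_{i-1}$. So two of these variables are orthogonal when their indices differ by at least two. Together with (A.5), this gives
$$
\Bigl\|\ell_t-\sum_is_i\Bigr\|_2\le\frac{C\sqrt n}\tau. \tag{A.7}
$$

Let coordinate $i$ jump at rate $\max(-s_i,0)$. Draw its new value from the density proportional to $\max(s_i,0)\,p_t(\cdot\mid x_{-i})$. The positive and negative parts of $s_i$ have equal conditional means by (A.6), so (A.3) holds. The rate is at most $3\tau$, and $3\tau\delta\le6c\varepsilon\le\varepsilon$. Lemma A.1 and (A.7) bound the total variation distance by $C\delta\sqrt n/\tau\le Cc$.

Finally, the kernel at coordinate $i$ uses only $U,x_0,\dots,x_{i+1}$. If $R_j=0$, then $x_j$ never moves, and the coordinates before $j$ evolve without reference to those after $j$. This proves (i).

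**Proof of (ii).** We now use kernels at coordinate $i$ that do not involve $x_{i+1}$. Put
$$
d=\lceil\log n\rceil,\qquad A=2\sqrt{\log n},\qquad\tau=n^{1/4}(dA)^{-1/2}.
$$
Let $P$ be a polynomial of degree at most $d$. Bernstein's inequality for the trigonometric polynomial $P(A^{-1}\sin u)$ gives
$$
|P^{(j)}(0)|\le(dA)^j\max_{|a|\le1/A}|P(a)|,\qquad j=1,2 .
$$
By the Hahn–Banach and Riesz theorems, there are signed measures $\lambda_1,\lambda_2$ on $[-1/A,1/A]$ with $\|\lambda_j\|\le(dA)^j$ and $\int P\,d\lambda_j=P^{(j)}(0)$ for all such $P$. Let $\lambda=\tau|\lambda_1|+|\lambda_2|$. For large $n$,
$$
\|\lambda\|\le2\tau dA=2\sqrt n/\tau,\qquad\delta\sqrt n/\tau\le2c. \tag{A.8}
$$

Write $e_a(u)=\exp(au-a^2/2)$, and define
$$
\kappa_i(u,a)=V_{i-1}^\tau\frac{d\lambda_1}{d\lambda}(a)+\frac12\frac{d\lambda_2}{d\lambda}(a)+5e_{-a}(u).
$$
The sum of the first two terms has absolute value at most one. For $|u|\le A$ we have $e^{-3/2}\le e_{-a}(u)\le e$, so $0\le\kappa_i(u,a)\le15$.

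For $1\le i<n$, let $x_i$ jump by $a\sigma(t)\sqrt h$ at rate $1_{\{|\xi_i|\le A\}}\kappa_i(\xi_i,a)\lambda(da)$. By (A.8), the total rate at each coordinate is at most $60c/\delta\le\varepsilon/\delta$. It depends only on $U,x_0,\dots,x_i$, so the resulting contamination is adapted.

By (A.2), a state that reaches $x$ through such a jump has innovations $\xi_i-a$ and $\xi_{i+1}+a'$, where $a'=a+\eta_i(\xi_i)-\eta_i(\xi_i-a)$. Its other innovations and its value of $V^\tau_{i-1}$ are those of $x$. Hence (A.3) holds with
$$
s_i=\int\Bigl\{1_{\{|\xi_i-a|\le A\}}\kappa_i(\xi_i-a,a)\,e_a(\xi_i)\,e_{-a'}(\xi_{i+1})-1_{\{|\xi_i|\le A\}}\kappa_i(\xi_i,a)\Bigr\}\lambda(da).
$$
We make two simplifications. Each changes $\sum_is_i$ by at most $C\|\lambda\|$ in $L^1$.

First, replace $a'$ by $a$. The number $a'$ is $\mathcal F_i$-measurable and $|a'-a|\le Lh$. The errors are therefore martingale differences with $L^2$ norms at most $Ch\|\lambda\|$, and $\sqrt n\,h\le1$.

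Second, remove the indicators. The shift $\xi_i\mapsto\xi_i+a$ absorbs the factor $e_a(\xi_i)$. So the $L^1$ error for each $i$ is at most $C\|\lambda\|P(|\xi_1|>A-1)\le C\|\lambda\|/n$.

Since $e_{-a}(u-a)e_a(u)=1$, what remains of $s_i$ is
$$
\int\bigl(e^{\sqrt2a\tilde z_i-a^2}-1\bigr)\bigl(V_{i-1}^\tau\lambda_1+\tfrac12\lambda_2\bigr)(da)+5\int\{e_{-a}(\xi_{i+1})-e_{-a}(\xi_i)\}\lambda(da).
$$
The second integrals telescope, and their total contribution has $L^1$ norm at most $10\|\lambda\|$.

In the first integral, replace the integrand by its Taylor polynomial of degree $d$ in $a$. By the orthogonality of Hermite polynomials, the squared $L^2$ norm of the remainder is $\sum_{m>d}(2a^2)^m/m!\le n^{-2}$ for large $n$. By the choice of $\lambda_1$ and $\lambda_2$, the Taylor polynomial integrates to
$$
V_{i-1}^\tau(\xi_i-\xi_{i+1})+\tilde z_i^2-1 .
$$
Now (A.1) and Lemma A.2 with $g(u)=u$ give
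$$
\Bigl\|\ell_t-\sum_is_i\Bigr\|_1\le C\bigl(\|\lambda\|+\tau+\sqrt n/\tau\bigr)\le C\sqrt n/\tau .
$$
Lemma A.1 and (A.8) prove (1). ∎

## A.2 Proof of Theorem 3.2

Put $\Delta=2kh$ and $T=n'h$. Since $k\asymp1+\varepsilon\sqrt n$ and $nh^2\to0$, we have
$$
\Delta\to0,\qquad \sqrt{k/n}+\varepsilon/\sqrt k+\sqrt{\Delta h}+\sqrt{\Delta/T}=O(r_n),\qquad\sqrt T\,(r_n+\sqrt h)\to0. \tag{A.9}
$$
We first control the median filter.

**Lemma A.3.** *(a) There are variables $D_i$, with moments of every order bounded uniformly in $i$ and $n$, such that with probability tending to one, $|\tilde X_i-X_{t_i}|\le D_i\sqrt h$ for all $i<n'$.*

*(b) Uniformly in $i$,*
$$
E\min\Bigl\{1,\frac{|F_{i,J}(Y)-F_{i,J}(X^n)|}{\sqrt{kh}}\Bigr\}\le\frac{C\varepsilon}{\sqrt k}.
$$

*Proof.* Fix $i$ and a top level $I\in\{J,J_*\}$. The window of level $l$ is $\{i,\dots,i+2^l-1\}$. Let $\omega_l$ be the maximum of $|X_{t_j}-X_{t_i}|$ over this window. Call level $l$ *good* if $\omega_l\le2^{l-2}\sqrt h$ and fewer than half of the indices in its window have $R_j=1$.

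For $l\le I$ we have $\|\omega_l\|_p\le C_p(2^lh)^{1/2}$. By the inequalities of Markov and Hoeffding, for every $p$,
$$
P(\text{level }l\text{ is not good})\le C_p2^{-lp}. \tag{A.10}
$$
The same bound holds conditionally on $R_j=1$, for any one index $j$.

Let $N$ be the least $l\in\{0,\dots,I+1\}$ such that all levels from $l$ to $I$ are good. If $N=l\ge1$, then level $l-1$ is not good. Thus $2^N$ has bounded moments.

At a good level, $|M_{i,l}(Y)-X_{t_i}|\le2^{l-2}\sqrt h$. If $N\le I$, it follows that $|F_{i,N}(Y)-X_{t_i}|\le\frac54\,2^N\sqrt h$. For $N<l\le I$ we have $\frac54\,2^N+2^{l-2}<2^l$, so the later projections do nothing. Hence
$$
F_{i,I}(Y)=F_{i,N}(Y),\qquad|F_{i,I}(Y)-X_{t_i}|\le2^{N+1}\sqrt h\qquad\text{if }N\le I. \tag{A.11}
$$
This also holds with $X^n$ in place of $Y$ and the same $N$.

For $I=J_*$, (A.10) and a union bound show that $N\le I$ for all $i$ with probability tending to one. This proves (a) with $D_i=2^{N+1}$.

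For $I=J$, the minimum in (b) vanishes unless the window of level $N\wedge J$ contains an outlier. It is always at most $2^{N+2}/\sqrt k$, including when $N=J+1$. Sum over the value $l$ of $N$ and over the position of an outlier. The conditional form of (A.10) bounds the expectation by
$$
Ck^{-1/2}\sum_{l\ge0}2^l\cdot2^l\varepsilon\cdot2^{-3l}\le C\varepsilon/\sqrt k. \qquad ∎
$$

Next we study $m_n$. Let $\psi(u)=e^{-u^2/2}$ and $m(\sigma)=E\psi(\sigma\zeta)=(1+\sigma^2)^{-1/2}$, where $\zeta\sim N(0,1)$.

**Lemma A.4.** *If $\Delta\le1$, then for all $x,x'\in\mathbb R$ and $\theta,\theta'\in\Theta$,*
$$
|m_n(x,\theta)-m_n(x',\theta')-m(\sigma)+m(\sigma')|\le\frac{C|\sigma-\sigma'|}{\sqrt k}+C\sqrt\Delta\,\bigl\{|x-x'|+(1+|x|)^C|\theta-\theta'|\bigr\},
$$
*where $C$ depends only on $b$ and $\Theta$.*

*Proof.* Start $X$ at $x$ with parameter $\theta$, and put $W=(X-x)/\sigma$. This process has unit diffusion coefficient and drift $y\mapsto b(x+\sigma y,\mu)/\sigma$. Define $W'$ in the same way from $(x',\theta')$. We identify paths with their sampled vectors.

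The function $\Psi_0$ is invariant under translations and uses only times in $[0,\Delta]$. So $m_n(x,\theta)=E\Psi_0(\sigma W)$ and $m_n(x',\theta')=E\Psi_0(\sigma'W')$. Girsanov's theorem and Pinsker's inequality give
$$
|E\Psi_0(\sigma'W)-E\Psi_0(\sigma'W')|\le C\sqrt\Delta\,\bigl\{|x-x'|+(1+|x|)^C|\theta-\theta'|\bigr\}.
$$

It remains to differentiate $\Psi_0(sW)$ in $s\in\Theta_\sigma$. For $i\in\{0,k\}$, define $N$ as in Lemma A.3, with $I=J$, no outliers and the path $(\max\Theta_\sigma)W$. A level that is good for this path is good for every $sW$. Hence $F_{i,J}(sW)=F_{i,N\wedge J}(sW)$.

Let $v_i$ be the maximum of $|W_{t_j}-W_{t_i}|$ over the window of level $N\wedge J$. The map $s\mapsto F_{i,J}(sW)$ is continuous and piecewise affine, with slopes among the $M_{i,l}(W)$, $l\le N\wedge J$. Each projection moves its argument towards a median. Therefore
$$
|F_{i,J}(sW)-sW_{t_i}|\le sv_i,\qquad|\partial_sF_{i,J}(sW)-W_{t_i}|\le v_i
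$$
for almost every $s$.

The oscillation of $W$ over a window of level $l$ has $L^p$ norm at most $C_p(2^lh)^{1/2}(1+\sqrt\Delta|x|)$. So (A.10) holds with an extra factor $(1+\sqrt\Delta|x|)^{2p}$. Summing over the values of $N\wedge J$ and using Hölder's inequality, we obtain $\|v_i\|_2\le C\sqrt h\,(1+\sqrt\Delta|x|)^C$.

Moreover, $W_{kh}/\sqrt{kh}$ is within $C\sqrt\Delta(1+|x|)$ in $L^2$ of the standard normal variable $\zeta=w_{kh}/\sqrt{kh}$. Since $\psi'$ and $\psi''$ are bounded,
$$
E\bigl|\partial_s\Psi_0(sW)-\zeta\psi'(s\zeta)\bigr|\le Ck^{-1/2}+C\sqrt\Delta\,(1+|x|)^C .
$$
Integrating over $s$ between $\sigma'$ and $\sigma$ proves the lemma. ∎

**Expansion of $G_n$.** Split the $j$th term of $G_n(\theta)$ as
$$
\{\Psi_j(Y)-\Psi_j(X^n)\}+\{\Psi_j(X^n)-m_n(X_{j\Delta},\theta_n)\}+\{m_n(X_{j\Delta},\theta_n)-m_n(\tilde X_{2jk},\theta)\}.
$$
The first terms have average $O_p(\varepsilon/\sqrt k)$ by Lemma A.3(b). The second are bounded martingale differences, with average $O_p(\sqrt{k/n})$. To the third we apply Lemmas A.4 and A.3(a). By (A.9), uniformly in $\theta$,
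$$
|G_n(\theta)-m(\sigma_n)+m(\sigma)|\le Ck_0^{-1/2}|\sigma-\sigma_n|+O_p(\sqrt\Delta)\,|\theta-\theta_n|+O_p(r_n). \tag{A.12}
$$
Choose $k_0$ so that $Ck_0^{-1/2}\le\frac12\min_{\Theta_\sigma}|m'|$. Then, with probability tending to one and uniformly in $\theta$,
$$
|\sigma-\sigma_n|\le C|G_n(\theta)|+O_p(\sqrt\Delta)\,|\mu-\mu_n|+O_p(r_n). \tag{A.13}
$$

**Expansion of $Q_n$.** Let $f$ be a $C^1$ function whose derivative has polynomial growth. Then
$$
\frac1{n'}\sum_{i<n'}f(\tilde X_i)=\frac1T\int_0^Tf(X_t)\,dt+O_p(\sqrt h),\qquad\frac1T\int_0^Tf(X_t)\,dt\xrightarrow{p}\nu_0(f). \tag{A.14}
$$
The first statement follows from Lemma A.3(a). For the second, let $\varpi$ be the density of $\nu_0$ and define $u$ by
$$
u'(x)=\frac2{\sigma_0^2\varpi(x)}\int_{-\infty}^x\{f(y)-\nu_0(f)\}\varpi(y)\,dy .
$$
It solves $\frac12\sigma_0^2u''+b(\cdot,\mu_0)u'=f-\nu_0(f)$, and $u,u',u''$ have polynomial growth by (A2). Itô's formula for $u(X_t)$ under $\theta_n$ shows that the time average differs from $\nu_0(f)$ by $O_p(T^{-1/2}+|\theta_n-\theta_0|)$.

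By (A1) and (A.14), $Q_n$ and its derivatives up to order two converge in probability, uniformly on $\Theta$. An integration by parts shows that the limit of $Q_n(\mu,\sigma_0)$ is
$$
\int\{b(x,\mu)-b(x,\mu_0)\}^2\nu_0(dx)-\int b(x,\mu_0)^2\nu_0(dx).
$$
By (A3), its unique minimizer is $\mu_0$, and its Hessian there is $2S$.

Apply Itô's formula to an $x$-primitive of $\partial_\mu b(x,\mu_n)$. With (A.14) and (A.9), this gives
$$
\sqrt T\,\partial_\mu Q_n(\theta_n)=-2\sigma_n\Gamma_n+o_p(1),\qquad\Gamma_n=\frac1{\sqrt T}\int_0^T\partial_\mu b(X_t,\mu_n)\,dw_t\xrightarrow{\mathcal L}N_q(0,S),
$$
where the limit follows from the martingale central limit theorem.

Now let $(\mu^*,\sigma^*)\in\mathcal M_n$ be any random sequence with $\sigma^*\to\sigma_0$ in probability. Uniform convergence gives $\mu^*\to\mu_0$ in probability. A Taylor expansion of $\partial_\mu Q_n(\mu^*,\sigma^*)=0$ then yields
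$$
\mu^*-\mu_n=T^{-1/2}\{\sigma_0S^{-1}\Gamma_n+o_p(1)\}+O_p(1)\,|\sigma^*-\sigma_n|. \tag{A.15}
$$

**Conclusion.** Take $\sigma^*=\sigma_n$ in (A.15). By (A.12) and (A.9), the resulting point of $\mathcal M_n$ has $|G_n|=O_p(r_n)$. Hence $|G_n(\hat\theta_n)|=O_p(r_n)$.

Since $\Delta\to0$ and $\Theta_\mu$ is bounded, (A.13) gives $\hat\sigma_n\to\sigma_0$ in probability. So (A.15) applies to $\hat\theta_n$. Substituting it into (A.13), we obtain
$$
|\hat\sigma_n-\sigma_n|\le O_p(r_n)+o_p(1)\,|\hat\sigma_n-\sigma_n|,
$$
and therefore $\hat\sigma_n-\sigma_n=O_p(r_n)$. Finally, $\sqrt T\,r_n\to0$ and $T/(nh)\to1$, so (A.15) gives the stated limit law of $\hat\mu_n$. ∎

## A.3 Proof of Theorem 4.1

Let $j(i)$ be the last index $j\le i$ with $R_j=0$, or $0$ if there is none. Then $Y_i=X_{t_{j(i)}}$, and
$$
\frac{Y_i-Y_{i-1}-hb(Y_{i-1},\mu)}{\sqrt h}=\sigma_0\frac{w_{t_{j(i)}}-w_{t_{j(i-1)}}}{\sqrt h}+\text{remainder}.
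$$
The supremum of the absolute remainder over $\mu$ has mean $O(\sqrt h)$, uniformly in $i$.

Given $R$, the leading terms are independent centred normal variables with variances $\sigma_0^2\{j(i)-j(i-1)\}$. The empirical law of $j(i)-j(i-1)$ converges to that of a variable $D$ with
$$
P(D=0)=\varepsilon,\qquad P(D=l)=(1-\varepsilon)^2\varepsilon^{l-1}\quad(l\ge1).
$$
In particular $ED=1$. The law of large numbers and equicontinuity give, uniformly on $\Theta$,
$$
\frac{Q_{n,\gamma}(\theta)}n\xrightarrow{p}Q_\gamma(\sigma)=-\sigma^{-\gamma/(1+\gamma)}\,E\Bigl(1+\frac{\gamma D\sigma_0^2}{\sigma^2}\Bigr)^{-1/2}.
$$
Differentiating, we find
$$
\sigma_0Q_\gamma'(\sigma_0)=-\frac\gamma{1+\gamma}\,\sigma_0^{-\gamma/(1+\gamma)}\,E\bigl[(D-1)(1+\gamma D)^{-3/2}\bigr].
$$
The expectation is the covariance of the nondegenerate variable $D$ with a strictly decreasing function of $D$, so it is negative. Thus the interior point $\sigma_0$ does not minimize $Q_\gamma$. By continuity and uniform convergence, $\hat\sigma_n^{(\gamma)}$ stays outside a fixed neighbourhood of $\sigma_0$ with probability tending to one. ∎
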